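\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[breaklinks]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Reg}{\mathcal{R}}

\begin{document}

\title{A Short Proof of the Regret Bound for Adaptive Optimizers with Sparse Group Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Regret Proof for Optimizers with Sparse Group Lasso}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the regret theorem of Yue et al.\ for adaptive optimizers with sparse group lasso. Viewed as a function of the comparator, the slack in the linearized bound differs by a constant from the objective that the optimizer minimizes. Its nonnegativity therefore passes from one round to the next by completing a square. The proof needs no convex conjugate, no regret decomposition and no comparison of consecutive iterates. It yields a slightly sharper inequality, and it repairs the first-round term of the original statement, which is valid only under an unstated normalization. The same induction also gives a regret bound without the sign condition that Yue et al.\ impose on the momentum.
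\end{abstract}

\section{Introduction}
\label{sec:intro}

Models for click-through rate prediction keep most of their parameters in embedding vectors, so it is useful to have optimizers that set whole vectors to zero. Yue et al.~\cite{yue} obtain such optimizers by adding a sparse group lasso penalty to \textsc{Momentum}, \textsc{Adagrad}, \textsc{Adam} and related methods. Their main theoretical result, Theorem~3 of~\cite{yue}, is a regret bound proved by convex duality.

In this paper we prove that bound by one elementary induction. This section recalls the optimizers, reviews the available proofs and explains the idea of ours.

\subsection{Adaptive Optimizers with Sparse Group Lasso}

An adaptive optimizer with first moment $m_t$, second moment $V_t$ and step size $\alpha_t$ takes the step
\begin{equation}
x_{t+1}=x_t-H_t^{-1}m_t,\qquad H_t=\sqrt{V_t}/\alpha_t\succ0.
\label{eq:plain}
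\end{equation}
Put $H_0=0$ and $P_t=H_t-H_{t-1}$; the matrix $P_t$ is written $Q_t/\alpha_t$ in~\cite{yue}. The regularized optimizer of~\cite{yue} is
\begin{equation}
\begin{aligned}
x_{t+1}&=\argmin_{x\in\Q}F_t(x),\\
F_t(x)&=\ip{m_{1:t}}{x}+h_t(x)+\Psi_t(x),\qquad
h_t(x)=\frac12\sum_{k=1}^t\|x-x_k\|_{P_k}^2,
\end{aligned}
\label{eq:update}
\end{equation}
with the penalty
\begin{equation}
\Psi_t(x)=\sum_j\Big(\lambda_1\|x^j\|_1+\lambda_{21}\sqrt{d_j}\,\|x^j\|_{A_t^j}\Big)+\lambda_2\|x\|_2^2 .
\label{eq:penalty}
\end{equation}
Here the coordinates are partitioned into groups $x^j$ of size $d_j$, the weights $\lambda_1,\lambda_{21},\lambda_2$ are nonnegative, and $0\prec A_t^j\preceq A_{t+1}^j$.

\subsection{Existing Regret Analyses}
\label{subsec:existing}

The proof in~\cite{yue} follows the primal-dual analysis of dual averaging~\cite{nesterov09,xiao,duchi}. It passes to the conjugate of $h_t+\Psi_t$ and cites from~\cite{nesterov05} both the smoothness of this conjugate and the formula for its gradient.

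Update~\eqref{eq:update} is also a proximal follow-the-regularized-leader (FTRL) method~\cite{streeter} run on the vectors $m_t$, so primal analyses of FTRL are relevant. McMahan~\cite{mcmahan} combines a strong FTRL lemma with a stability lemma. Joulani et al.~\cite{joulani} use forward regret and generalized Bregman divergences; for $P_t\succeq0$, their results contain the linearized inequality behind our Theorem~\ref{thm:main}. The shortest route we know in the literature is Orabona's regret equality followed by his estimate for proximal regularizers \cite[Lemma~7.1 and Section~7.2.1]{orabona}. Weibel et al.~\cite{weibel} recast the classical primal proof in terms of a potential. Each of these analyses has two stages, listed in Table~\ref{tab:proofs}.

\begin{table}[tb]
\small\centering
\caption{The two stages of the existing analyses.}
\label{tab:proofs}
\begin{tabular}{l@{\quad}p{0.41\textwidth}@{\quad}p{0.39\textwidth}}
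\toprule
\textbf{Proof} & \textbf{Reduction to single rounds} & \textbf{Estimate for one round}\\
\midrule
\cite{yue} & Fenchel--Young inequality and a recursion for conjugates & Smoothness and gradient of the conjugate\\
\cite{mcmahan} & Strong FTRL lemma & Perturbation of a minimizer\\
\cite{joulani} & Regret decomposition and forward regret theorem & Bregman divergence between $x_t$ and $x_{t+1}$\\
\cite{orabona,weibel} & Telescoping sum and optimality of $x_{T+1}$ & Comparison of two consecutive optimal values\\
\bottomrule
\end{tabular}
\end{table}

The idea closest to ours comes from offline optimization. In Nesterov's method of estimate sequences, a lower bound on a strongly convex model is maintained by induction, using the growth of the model around its minimizer. See~\cite{nesterov05}, and especially the relaxed estimate sequences of Nesterov and Shikhman~\cite{shikhman}. We borrow this idea. Our contribution is to apply it to~\eqref{eq:update} in a form that needs no separate model and no auxiliary sequence of points.

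\subsection{Motivation}

After the losses are linearized, the inequality to be proved is
\begin{equation}
\sum_{k=1}^t\ip{m_k}{x_k-x}\le\Psi_t(x)+h_t(x)+\frac12\sum_{k=1}^t\|m_k\|_{H_k^{-1}}^2,
\qquad x\in\Q .
\label{eq:linear}
\end{equation}
The right side minus the left side is $F_t(x)$ plus a constant. So the optimizer always moves to the comparator for which~\eqref{eq:linear} is tightest. If the inequality holds after round $t-1$, it must then hold with $\frac12\|x-x_t\|_{H_{t-1}}^2$ to spare. Round $t$ can only raise the penalty, and its other terms complete this spare quadratic to a perfect square. Thus~\eqref{eq:linear} is its own induction hypothesis.

\subsection{Outline of Contents}

Section~\ref{subsec:notation} fixes the setting and proves the one fact about convex minimization that we use. Section~\ref{sec:algorithm} records the closed form of the update, which the proofs of the two theorems do not need. Section~\ref{sec:regret} states the regret bounds and the convergence rate, and Section~\ref{sec:conclusion} concludes. The main theorem is proved in Appendix~\ref{app:main}, and the other statements in Appendices~\ref{app:free} and~\ref{app:additional}.

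\subsection{Notations and Technical Background}
\label{subsec:notation}

We write $m_{1:t}=m_1+\dots+m_t$ and $a_+=\max(a,0)$. For any symmetric matrix $A$, the symbol $\|x\|_A^2$ stands for $\ip{x}{Ax}$.

Throughout, $\Q\subseteq\mathbb{R}^n$ is nonempty, closed and convex, $x_1\in\Q$ is arbitrary, and $H_t\succ0$ for $t\ge1$. The penalties may be any convex functions $\Psi_t:\mathbb{R}^n\to\mathbb{R}$ with
\[
0=\Psi_0\le\Psi_1\le\Psi_2\le\cdots .
\]
This includes the setting of~\cite{yue}, where $\Q=\mathbb{R}^n$ and $\Psi_t$ is given by~\eqref{eq:penalty}. The losses $f_t$ are convex, $g_t$ is a subgradient of $f_t$ at $x_t$, and
\begin{equation}
m_t=\gamma m_{t-1}+g_t,\qquad m_0=0,\qquad 0\le\gamma<1.
\label{eq:momentum}
\end{equation}
We assume that $\sum_{t=1}^Tf_t$ has a minimizer $x^*$ over $\Q$. By the subgradient inequality, the regret satisfies
\begin{equation}
\Reg_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big)\le\sum_{t=1}^T\ip{g_t}{x_t-x^*}.
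\label{eq:regret}
\end{equation}

We use the standard quadratic growth of a strongly convex function. Let $F$ be the sum of a convex function and $\frac12\|\cdot\|_H^2$, and let $y$ minimize $F$ over $\Q$. For $x\in\Q$ and $0<\theta<1$,
\[
F(y)\le F(\theta x+(1-\theta)y)\le\theta F(x)+(1-\theta)F(y)-\tfrac12\theta(1-\theta)\|x-y\|_H^2 .
\]
Subtracting $F(y)$, dividing by $\theta$ and letting $\theta\to0$ gives $F(x)-F(y)\ge\frac12\|x-y\|_H^2$. Since $h_t$ is $\frac12\|\cdot\|_{H_t}^2$ plus an affine function, we obtain
\begin{equation}
F_{t-1}(x)-F_{t-1}(x_t)\ge\tfrac12\|x-x_t\|_{H_{t-1}}^2,\qquad x\in\Q,\ t\ge1.
\label{eq:growth}
\end{equation}
For $t=1$ both sides vanish, because $F_0=0$ and $H_0=0$.

\section{Algorithm}
\label{sec:algorithm}

For the weights $A_t$ chosen in~\cite{yue}, the update reduces to the two-stage thresholding familiar from online group lasso~\cite{yang}. A superscript $j$ denotes restriction to group $j$.

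\begin{proposition}[cf.\ {\cite[Theorem~1]{yue}}]
\label{prop:closed}
Let $\Q=\mathbb{R}^n$, let $H_t$ be diagonal, and take $A_t=\frac12H_t+\lambda_2\I$ in~\eqref{eq:penalty}. Define
\[
z_0=0,\qquad z_t=z_{t-1}+m_t-P_tx_t,\qquad s_{t,i}=-\sign(z_{t,i})(|z_{t,i}|-\lambda_1)_+ .
\]
Then $x_{t+1}^j=0$ if $s_t^j=0$, and otherwise
\begin{equation}
x_{t+1}^j=\bigg(1-\frac{\lambda_{21}\sqrt{d_j}}{\|(A_t^j)^{-1/2}s_t^j\|_2}\bigg)_{\!+}(2A_t^j)^{-1}s_t^j .
\label{eq:closed}
\end{equation}
\end{proposition}

See Appendix~\ref{app:closed} for the proof. The exponent $-1/2$ in~\eqref{eq:closed} is misprinted as $-1$ in~\cite{yue}. If the penalty vanishes, then $z_{t-1}=-H_{t-1}x_t$, so $z_t=m_t-H_tx_t$ and~\eqref{eq:closed} becomes~\eqref{eq:plain}. This is Theorem~2 of~\cite{yue}.

The implementation in~\cite{yue} replaces the denominator in~\eqref{eq:closed} by $\|s_t^j\|_2$. The regret bounds, there and here, concern the unmodified update~\eqref{eq:update}.

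\section{Convergence and Regret Analysis}
\label{sec:regret}

The following is the regret theorem of~\cite{yue}, in a slightly sharper form.

\begin{theorem}
\label{thm:main}
Let $\{x_t\}$ be generated by~\eqref{eq:update} and~\eqref{eq:momentum}, and suppose that
\begin{equation}
\ip{m_{t-1}}{x_t-x^*}\ge0,\qquad t=1,\dots,T.
\label{eq:sign}
\end{equation}
Then
\begin{equation}
\Reg_T\le\Psi_T(x^*)+h_T(x^*)+\frac12\sum_{t=1}^T\|m_t\|_{H_t^{-1}}^2 .
\label{eq:main}
\end{equation}
In particular, if $\I\preceq H_1\preceq\dots\preceq H_T$, then
\begin{equation}
\Reg_T\le\Psi_T(x^*)+h_T(x^*)+\frac12\|m_1\|_2^2+\frac12\sum_{t=2}^T\|m_t\|_{H_{t-1}^{-1}}^2 .
\label{eq:original}
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Inequality~\eqref{eq:original} is exactly the conclusion of \cite[Theorem~3]{yue}, since $h_T(x^*)=\sum_t\frac1{2\alpha_t}\|Q_t^{1/2}(x^*-x_t)\|_2^2$. The ordering $H_{t-1}\preceq H_t$ is presupposed there by the square roots $Q_t^{1/2}$.

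The normalization $H_1\succeq\I$ is not listed in that theorem. Its proof uses it in the form $h_1(x)\ge\frac12\|x-x_1\|_2^2$, and it cannot be omitted. To see this, take
\[
n=T=1,\quad \Q=\mathbb{R},\quad \Psi_1=0,\quad x_1=0,\quad V_1=1,\quad \alpha_1=2,\quad f_1(x)=|x-2|.
\]
Then $H_1=\frac12$, $m_1=-1$, and~\eqref{eq:sign} holds because $m_0=0$. The regret is $2$, while the right side of~\eqref{eq:original} is $\frac32$. Inequality~\eqref{eq:main} needs neither the ordering nor the normalization, and in this example it is an equality.

Condition~\eqref{eq:sign} involves the unknown point $x^*$ and cannot be checked during training. The same induction removes it, at the price of different weights on the terms.

\begin{theorem}
\label{thm:free}
Let $\{x_t\}$ be generated by~\eqref{eq:update} and~\eqref{eq:momentum}. Whether or not~\eqref{eq:sign} holds,
\begin{equation}
\Reg_T\le(1-\gamma)\big(\Psi_T(x^*)+h_T(x^*)\big)+\frac1{2(1-\gamma)}\sum_{t=1}^T\|m_t\|_{H_t^{-1}}^2 .
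\label{eq:free}
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:free}. The proof amounts to reading~\eqref{eq:update} as optimistic FTRL~\cite{rakhlin,joulani} with the hint $-\gamma m_{t-1}$ for $g_t$, much as Flaspohler et al.~\cite{flaspohler} treat delayed feedback as a bad hint. For projected \textsc{Adam}-type methods, regret bounds with constant momentum and no sign condition were obtained earlier by Alacaoglu et al.~\cite{alacaoglu}.

To obtain a rate, we specialize as in~\cite{yue} to a constant step size $\alpha$ and to
\begin{equation}
V_0=0,\qquad V_t=\eta V_{t-1}+\diag(g_t^2),\qquad H_t=(\delta^2\I+V_t)^{1/2}/\alpha\quad(t\ge1),
\label{eq:second}
\end{equation}
where $\delta\ge0$ is any number for which $H_1\succ0$. The next lemma is a variant of Lemma~1 of~\cite{yue}, proved afresh in Appendix~\ref{app:lemma}.

\begin{lemma}
\label{lem:sum}
Assume~\eqref{eq:momentum}, \eqref{eq:second} and one of the following:
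\begin{enumerate}
\item $\eta=1$, and $\gamma\le\nu<1$;
\item $\gamma\le\eta<1$, $V_{t-1}\preceq\kappa V_t$ for all $t\le T$ with $0\le\kappa<1$, and $\nu=\max(\gamma,\kappa)$.
\end{enumerate}
Then
\[
\sum_{t=1}^T\|m_t\|_{H_t^{-1}}^2\le\frac{2\alpha}{(1-\nu)^2}\tr V_T^{1/2},
\]
and the inequality is strict unless every $m_t$ is zero.
\end{lemma}

\begin{corollary}
\label{cor:rate}
In the setting of Lemma~\ref{lem:sum}, let $\Psi_t$ be given by~\eqref{eq:penalty} with $A_t=\frac12H_t+\lambda_2\I$. Suppose that $\|g_t\|_\infty\le G$ with $G>0$, that $\|x^*\|_\infty\le D_1$, and that $\|x_t-x^*\|_\infty\le D_2$ for $t\le T$. Put $K=\sqrt{\delta^2+TG^2}$. If~\eqref{eq:sign} holds, then
\[
\Reg_T<nD_1\Big(\lambda_1+\lambda_{21}\sqrt{\tfrac{K}{2\alpha}+\lambda_2}+\lambda_2D_1\Big)
+\frac{nD_2^2K}{2\alpha}+\frac{n\alpha G\sqrt T}{(1-\nu)^2}.
\]
Without~\eqref{eq:sign}, the same bound holds with its last term divided by $1-\gamma$.
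\end{corollary}

The calculation is in Appendix~\ref{app:rate}. In both cases the average regret is $O(1/\sqrt T)$. For $\delta=0$ the displayed bound is the expression in Corollary~1 of~\cite{yue}. That paper takes $\delta\ge G$ to compensate for the lagging index in~\eqref{eq:original}, although it leaves $\delta$ out of the final expression. With~\eqref{eq:main}, no such lower bound on $\delta$ is needed.

\section{Conclusion}
\label{sec:conclusion}

The regret theorem of Yue et al.\ follows from quadratic growth and one completed square, once the objective of the optimizer is recognized as the slack in the bound. Compared with the original proof, this removes convex duality entirely. Compared with the primal proofs, which rest on the same strong convexity, it removes the regret decomposition and the stability term: the argument for round $t$ never mentions $x_{t+1}$. The changing penalty costs only the inequality $\Psi_t\ge\Psi_{t-1}$, and the sign condition on the momentum turns out to be unnecessary for the convergence rate.

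\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Let $\Delta_t$ be the slack in~\eqref{eq:linear}:
\[
\Delta_t(x)=\Psi_t(x)+\sum_{k=1}^t\Big(\tfrac12\|x-x_k\|_{P_k}^2+\ip{m_k}{x-x_k}+\tfrac12\|m_k\|_{H_k^{-1}}^2\Big).
\]
We show by induction that $\Delta_t\ge0$ on $\Q$, starting from $\Delta_0=0$. Suppose that $\Delta_{t-1}\ge0$ on $\Q$, and let $x\in\Q$. Since $\Delta_{t-1}-F_{t-1}$ is constant, \eqref{eq:growth} gives $\Delta_{t-1}(x)\ge\frac12\|x-x_t\|_{H_{t-1}}^2$. Now add the terms of round $t$. As $\Psi_t\ge\Psi_{t-1}$ and $H_{t-1}+P_t=H_t$,
\begin{align*}
\Delta_t(x)&\ge\tfrac12\|x-x_t\|_{H_t}^2+\ip{m_t}{x-x_t}+\tfrac12\|m_t\|_{H_t^{-1}}^2\\
&=\tfrac12\|x-x_t+H_t^{-1}m_t\|_{H_t}^2\ \ge\ 0 .
\end{align*}

By~\eqref{eq:momentum}, \eqref{eq:regret} and~\eqref{eq:sign}, we have $\Reg_T\le\sum_t\ip{m_t}{x_t-x^*}$, so $\Delta_T(x^*)\ge0$ gives~\eqref{eq:main}. Under the additional ordering, $H_1^{-1}\preceq\I$ and $H_t^{-1}\preceq H_{t-1}^{-1}$ for $t\ge2$, which gives~\eqref{eq:original}. \qed
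\end{proof}

\section{Proof of Theorem~\ref{thm:free}}
\label{app:free}

\begin{proof}
Put $b=1-\gamma$. This time the slack is
\[
\Delta_t(x)=b\big(\Psi_t(x)+h_t(x)\big)+\sum_{k=1}^t\Big(\ip{g_k}{x-x_k}+\tfrac1{2b}\|m_k\|_{H_k^{-1}}^2\Big).
\]
Summing~\eqref{eq:momentum} gives $g_{1:t}=b\,m_{1:t}+\gamma m_t$. Hence $\Delta_t(x)$ equals $bF_t(x)+\gamma\ip{m_t}{x}$ plus a constant. Again $\Delta_0=0$. Suppose that $\Delta_{t-1}\ge0$ on $\Q$, let $x\in\Q$, and write $v=x-x_t$. By~\eqref{eq:growth},
\[
\Delta_{t-1}(x)\ge\tfrac b2\|v\|_{H_{t-1}}^2+\gamma\ip{m_{t-1}}{v}.
\]
Adding the terms of round $t$ and using $\gamma m_{t-1}+g_t=m_t$, we get
\[
\Delta_t(x)\ge\tfrac b2\|v\|_{H_t}^2+\ip{m_t}{v}+\tfrac1{2b}\|m_t\|_{H_t^{-1}}^2
=\tfrac1{2b}\|bv+H_t^{-1}m_t\|_{H_t}^2\ge0 .
\]
Thus $\Delta_T(x^*)\ge0$, and~\eqref{eq:free} follows from~\eqref{eq:regret}. \qed
\end{proof}

\section{Additional Proofs}
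\label{app:additional}

\subsection{Proof of Proposition~\ref{prop:closed}}
\label{app:closed}

\begin{proof}
The objective $F_t$ separates over the groups. Fix a group, drop the indices $t$ and $j$, and put $\tau=\lambda_{21}\sqrt d$, $r=\|x\|_A$ and $\rho=\|A^{-1/2}s\|_2$. Up to a constant, the objective of the group is $\ip{z}{x}+\lambda_1\|x\|_1+\tau r+r^2$. Since $\|z+s\|_\infty\le\lambda_1$, the Cauchy--Schwarz inequality gives
\[
\ip{z}{x}+\lambda_1\|x\|_1\ge-\ip{s}{x}\ge-\rho r .
\]
Both inequalities are equalities on the ray $x=\theta A^{-1}s$, $\theta\ge0$, because $A$ is diagonal and $z_i+s_i=-\lambda_1\sign(s_i)$ whenever $s_i\ne0$. The resulting lower bound $r^2-(\rho-\tau)r$ is smallest over $r\ge0$ at $r=\frac12(\rho-\tau)_+$. If $s=0$, this minimum is attained at $x=0$. Otherwise $r=\theta\rho$ on the ray, so it is attained at $\theta=\frac12(1-\tau/\rho)_+$. The minimizer is unique by strong convexity. \qed
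\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}
\label{app:lemma}

\begin{proof}
All matrices are diagonal, so we may treat one coordinate at a time. Put $\mu_t=(m_1^2+\dots+m_t^2)^{1/2}$. We claim that
\begin{equation}
(1-\nu)\mu_t\le\sqrt{V_t}.
\label{eq:mu}
\end{equation}
In case~1, the triangle inequality in $\mathbb{R}^t$, applied to~\eqref{eq:momentum}, gives $\mu_t\le\gamma\mu_t+\sqrt{V_t}$. In case~2, the Cauchy--Schwarz inequality and $\gamma\le\eta$ give, for $k\le t$,
\[
(1-\gamma)m_k^2\le\sum_{l=1}^k\gamma^{k-l}g_l^2\le V_k\le\kappa^{t-k}V_t .
\]
Summing over $k$ yields $(1-\gamma)(1-\kappa)\mu_t^2\le V_t$. So~\eqref{eq:mu} holds in both cases.

We finish with the usual \textsc{Adagrad} summation~\cite{duchi}. By~\eqref{eq:mu} and $\sqrt{V_t}\le\alpha H_t$,
\[
\frac{m_t^2}{H_t}=\frac{\mu_t^2-\mu_{t-1}^2}{H_t}\le\frac{2\mu_t(\mu_t-\mu_{t-1})}{H_t}\le\frac{2\alpha}{1-\nu}(\mu_t-\mu_{t-1}).
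\]
The first inequality is strict at the first $t$ with $m_t\ne0$. Sum over $t$ and apply~\eqref{eq:mu} to $\mu_T$. \qed
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}
\label{app:rate}

\begin{proof}
In both cases of Lemma~\ref{lem:sum} the sequence $V_t$ is nondecreasing. Hence so are $H_t$ and $\Psi_t$, and the theorems apply. Moreover $V_T\preceq TG^2\I$, so $H_T\preceq(K/\alpha)\I$. Using $\sum_jd_j=n$ and the fact that each $P_t$ is diagonal and nonnegative, we get
\begin{align*}
\Psi_T(x^*)&\le nD_1\Big(\lambda_1+\lambda_{21}\sqrt{\tfrac K{2\alpha}+\lambda_2}+\lambda_2D_1\Big),\\
h_T(x^*)&\le\frac{D_2^2}2\sum_{t=1}^T\tr P_t=\frac{D_2^2}2\tr H_T\le\frac{nD_2^2K}{2\alpha}.
\end{align*}
Lemma~\ref{lem:sum} and $G>0$ give $\frac12\sum_t\|m_t\|_{H_t^{-1}}^2<n\alpha G\sqrt T/(1-\nu)^2$. Substitute these three estimates into~\eqref{eq:main} if~\eqref{eq:sign} holds, and into~\eqref{eq:free} otherwise. \qed
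\end{proof}

\begin{thebibliography}{15}

\bibitem{alacaoglu}
Alacaoglu, A., Malitsky, Y., Mertikopoulos, P., Cevher, V.: A new regret analysis for Adam-type algorithms. In: ICML (2020), arXiv:2003.09729

\bibitem{duchi}
Duchi, J., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. Journal of Machine Learning Research \textbf{12}, 2121--2159 (2011)

\bibitem{flaspohler}
Flaspohler, G., Orabona, F., Cohen, J., Mouatadid, S., Oprescu, M., Orenstein, P., Mackey, L.: Online learning with optimism and delay. In: ICML (2021), arXiv:2106.06885

\bibitem{joulani}
Joulani, P., Gy\"orgy, A., Szepesv\'ari, C.: A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds. In: ALT (2017), arXiv:1709.02726

\bibitem{mcmahan}
McMahan, H.B.: A survey of algorithms and analysis for adaptive online learning. Journal of Machine Learning Research \textbf{18} (2017), arXiv:1403.3465

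\bibitem{streeter}
McMahan, H.B., Streeter, M.: Adaptive bound optimization for online convex optimization. In: COLT, pp. 244--256 (2010)

\bibitem{nesterov05}
Nesterov, Y.: Smooth minimization of non-smooth functions. Mathematical Programming \textbf{103}, 127--152 (2005)

\bibitem{nesterov09}
Nesterov, Y.: Primal-dual subgradient methods for convex problems. Mathematical Programming \textbf{120}, 221--259 (2009)

\bibitem{shikhman}
Nesterov, Y., Shikhman, V.: Quasi-monotone subgradient methods for nonsmooth convex minimization. Journal of Optimization Theory and Applications \textbf{165}, 917--940 (2015)

\bibitem{orabona}
Orabona, F.: Online learning: A modern introduction using convex optimization. arXiv:1912.13213

\bibitem{rakhlin}
Rakhlin, A., Sridharan, K.: Online learning with predictable sequences. In: COLT (2013)

\bibitem{weibel}
Weibel, J., Gaillard, P., Koolen, W.M., Taylor, A.: Optimized projection-free algorithms for online learning: Construction and worst-case analysis. In: AISTATS (2026), arXiv:2506.05855

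\bibitem{xiao}
Xiao, L.: Dual averaging methods for regularized stochastic learning and online optimization. Journal of Machine Learning Research \textbf{11}, 2543--2596 (2010)

\bibitem{yang}
Yang, H., Xu, Z., King, I., Lyu, M.R.: Online learning for group lasso. In: ICML, pp. 1191--1198 (2010)

\bibitem{yue}
Yue, Y., Liu, Y., Tong, S., Li, M., Zhang, Z., Wen, C., Bao, H., Gu, L., Gu, J., Mu, Y.: Adaptive optimizers with sparse group lasso for neural networks in CTR prediction. arXiv:2107.14432 (2021)

\end{thebibliography}
\end{document}
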